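# Win-and-Leave: Shard Self Allocation without Observing the Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

In sharding by self allocation, each node chooses its own shard, and honest nodes must move toward the shards that an adversary is crowding. Free2Shard steers them using the honest fraction of every shard, which a node cannot see directly. We show that no observation of the adversary is needed. Under our rule, Win-and-Leave, a node stays in its shard until it wins a block and then moves to a random shard. We work in a synchronous model with $N$ equal nodes and $K$ shards, where each shard draws one block producer per round in proportion to the power present. The adversary sees all positions and adaptively corrupts up to $\beta N$ nodes, leaving $n=\gamma N$. Every shard then receives honest blocks at rate $\gamma n/(n+K-1)$ in every time window, up to an additive $O(N/\gamma)$ blocks in expectation. This rate is within a factor 2 of what an all-knowing scheduler can guarantee, and the factor tends to 1 as $n/K$ tends to $0$ or $\infty$. The result extends to arbitrary shard demands and to slow rotation.

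We prove three further results, the first two for constant $\beta$ and equal demands. (a) If corruption is invisible and $K\ge4/\beta$, no protocol with the same rotation rate has latency of smaller order. (b) Suppose also that loads are hidden and the adversary can pass wins between its identities. For $n\ge K$ and a static adversary, the best expected honest fraction over the first $T$ rounds is $\Theta(\min\{1,1/K+T/N\})$, even with unlimited communication, and our rule attains it. (c) For a static adversary that does not see the current round's coins, we give in closed form the capacity region of policies that use full feedback and sample all nodes from a common distribution. Nodes that observe only their own wins achieve this entire region.

## 1 Introduction

A replicated ledger gains no throughput from additional nodes, because every node repeats the same work. Sharding divides the ledger into parts and gives each node one of them. This creates a new weakness: an adversary with a small share of the total power can be overwhelming inside one shard.

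Rana, Kannan, Tse and Viswanath [1, 2] proposed an architecture, Free2Shard, in which this cannot harm safety, since a single consensus engine orders the blocks of all shards. What remains is a resource allocation problem. Nodes choose their shards freely, the adversary crowds some shards to starve them of honest blocks, and honest nodes must respond. Free2Shard responds by sending honest power to the shards whose past honest fraction is too low.

That policy needs to know the honest fraction of each shard. A block does not say whether its producer was honest, and a node that has just been corrupted looks the same as before. The finite-node analysis in [1] also loses a factor $\log N$ when nodes are scarce, and unequal shard demands are treated only by simulation.

The main result of this paper is that the following rule overcomes all three difficulties.

> *Stay in your shard until you win a block. Then move to a shard drawn at random in proportion to demand.*

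A node running this rule sends no allocation messages. It knows neither the number of nodes, nor the adversary's strength, nor the load of any shard. In the lottery model of Section 2, the rule guarantees at least half of the optimal throughput for every number of nodes, number of shards and demand vector. With equal demands, a constant number of honest nodes per shard brings every shard within any fixed distance of the ideal honest fraction $\gamma$.

The idea is that honest nodes win slowly in a crowded shard, so they leave it slowly and accumulate there. The number of honest nodes in a shard records how far that shard has fallen behind. The deficits that Free2Shard has to measure are thus stored in the positions of the nodes, and no one needs to read them.

Section 2 gives the model, reviews earlier work and summarizes our results. Section 3 analyzes the rule, proves latency lower bounds and determines a capacity region. Section 4 discusses system aspects and limitations. Longer proofs are in Appendix A.

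## 2 Background and Motivation

**Security Model.** There are $N$ nodes of unit power and $K$ shards. The adversary may corrupt at most $b=\beta N$ nodes in total, where $1\le b<N$. Corruption is permanent. We write $n=N-b=\gamma N$. Round $t=1,2,\dots$ has three steps.

1. Every honest node occupies one shard.
2. The adversary sees the entire past and the current positions, and may corrupt more nodes. It then divides the power of its nodes among the shards, in real amounts $Y_i(t)\ge0$. Let $X_i(t)$ be the number of nodes in shard $i$ that are still honest.
3. Each nonempty shard independently draws one block producer. Each honest node in shard $i$ wins with probability $1/(X_i(t)+Y_i(t))$. With the remaining probability the adversary wins.

Thus shard $i$ gets an honest block with probability $X_i/(X_i+Y_i)$, the honest fraction studied in [1]. Ratios with numerator zero are read as zero. An adversary is *static* if it chooses its nodes before round 1. It still places their power adaptively.

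A policy is *isolated* if the only thing a node observes is whether it won. Our policies are isolated. Our latency lower bounds allow much more. A *protocol* may use identities, private channels, broadcast and shared randomness, and all nodes learn the name on each winning block. The lower bounds use the following assumptions.

- **(A1) Corruption is invisible.** A corrupted node that keeps running the protocol cannot be told from an honest one, and a block does not reveal whether its producer is honest.
- **(A2) Loads are hidden and wins are transferable.** The draws reveal only the names on the blocks. The adversary may put the name of any corrupted node on a block that it wins.

### 2.1 Allocation by the protocol

Elastico [3], OmniLedger [4] and RapidChain [5] assign nodes to shard committees at random. Avarikioti et al. [6] show that in their model a fully adaptive adversary defeats sharding by corrupting the smallest committee. Other designs change what nodes do. For example, OptChain [7] lets honest mining power count toward all shards at once. We keep free choice and leave the lottery as it is.

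### 2.2 Self allocation with feedback

Our statements about Free2Shard refer to the arXiv version [1].

*Guarantee.* With divisible honest power and known past honest fractions, a policy based on Blackwell approachability [8] gives every shard an average honest fraction of at least $\gamma(1-\sqrt{K/T})$ over the first $T$ rounds.

*Scaling.* With indivisible nodes, the analysis needs $N=\Omega(K\log K)$ to approach $\gamma$. For $K>N$ it comes within a factor $O(\log N)$ of its upper bound. The strong simulated performance for $K>N$ and for unequal demands is left without a theory.

*Vulnerability.* The simulations estimate honest fractions by comparing the prescribed honest allocation with the total load. This requires visible loads, and it does not register nodes that are corrupted where they stand.

### 2.3 Key Primitives

Without an adversary and with equal demands, Win-and-Leave is the repeated balls-into-bins process of Becchetti et al. [9]. Los and Sauerwald [10, Lemma 3.1] relate the empty bins of that process to a quadratic potential, and we use essentially the same potential. Our rate has the form of the balanced job bound of Zahorjan et al. [11] for closed queueing networks with fixed service rates. Here an adversary sets the service rates afresh in every round and also removes jobs. Inequality (3) below is a special case of the strategy space inequality of [1].

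Theorem 2 is a quantitative form of the pigeonhole argument in [6]. Theorem 3 is an indistinguishability argument in the tradition of [12]. Theorem 4 uses Blackwell's potential [8] and a Gronwall estimate of the kind used for fluid limits [13].

### 2.4 Our Contribution

- **Throughput (Theorem 1).** An isolated rule achieves at least half of the optimal rate for all $N$, $K$ and demands, under adaptive corruption. The guarantee holds in every window, up to an additive deficit.
- **Latency (Theorems 2 and 3).** For constant $\beta$ and equal demands, the order of its latency is optimal. We show this against adaptive adversaries under (A1) with $K\ge4/\beta$, and against static adversaries under (A1) and (A2) with $n\ge K$.
- **Capacity (Theorem 4).** For a static adversary that does not see the current coins, we determine exactly which target vectors the sampling policies of [1] can achieve. Isolated nodes achieve all of them.

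## 3 Self Allocation Engine

**Problem Statement.** Demands form a probability vector $p=(p_1,\dots,p_K)$, and $p_*=\max_ip_i$. Let $G_i(I)$ be the number of honest blocks of shard $i$ in an interval $I$ of rounds. Write $G_i(T)$ when $I=\{1,\dots,T\}$. A policy *guarantees rate* $\Lambda$ if $\liminf_T\mathbb E\,G_i(T)/T\ge p_i\Lambda$ for every shard and every adversary.

**Information Theoretic Limits.** No policy guarantees a rate above

$$
\bar\Lambda=\gamma\min\{n,\,1/p_*\}, \tag{1}
$$

even if a scheduler that sees everything places the honest nodes. To see this, let the adversary corrupt $b$ nodes at once and, as in [1], play $Y_i=(\beta/\gamma)X_i$. Each shard containing an honest node then yields an honest block with probability $\gamma$, and there are at most $n$ such shards. Hence $p_*\Lambda\le\gamma$ and $\Lambda\le\gamma n$.

### 3.1 Approach

**Win-and-Leave$(p,\theta)$.** Fix $\theta\in(0,1]$. A node starts in any shard. After each round in which it wins, with probability $\theta$ it draws a new shard from $p$. Otherwise it stays.

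The analysis rests on two observations.

First, departures from a shard must keep pace with arrivals, because a shard holds at most $N$ nodes. Departures are caused by honest blocks, and arrivals are proportional to $p$. So the adversary has no lasting influence on how honest blocks are divided among the shards. It can only try to slow all shards together.

Second, it cannot do that either. Count the pairs of honest nodes that share a shard. Departures break such pairs at a rate that the adversary cannot make small, while each arrival creates few of them on average. The count cannot fall forever, so there must be many arrivals.

### 3.2 Throughput

**Theorem 1.** *Let $c=1+(n-1)p_*$ and $\Lambda=\gamma n/c$, and let the honest nodes follow Win-and-Leave$(p,\theta)$. Fix any adversary, any shard $i$ and any interval $I$ of $T$ rounds, and condition on any history before $I$. Then*

$$
\mathbb E\,G_i(I)\ \ge\ p_i\Lambda T-\frac{3N}{2\gamma\theta}.
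$$

*For $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
G_i(I)\ \ge\ (1-\varepsilon)\,p_i\Lambda T-\frac1{\gamma\theta}\left(\frac{3N}{2}+\frac{16}{\varepsilon}\ln\frac4\delta\right).
$$

Comparison with (1) gives

$$
\frac{\bar\Lambda}{\Lambda}=\frac{c}{\max\{1,np_*\}}\le 1+\min\Big\{np_*,\frac1{np_*}\Big\}\le2 .
$$

For equal demands, each shard has rate $\lambda=\gamma n/(n+K-1)$.

**Proof.** Let $n_t=\sum_jX_j(t)$ and $c_t=1+(n_t-1)p_*$. Both are nonincreasing in $t$, with $n\le n_t\le N$ and $c_t\ge c$. The function $x^2/(1+(x-1)p_*)$ is increasing for $x\ge1$, and $c\ge np_*$. Therefore

$$
\frac{n_t^2}{Nc_t}\ge\Lambda,\qquad \frac{p_iN}{c}\le\frac1\gamma . \tag{2}
$$

Call an honest winner that draws a new shard a *mover*, even if it draws its old shard again. After the adversary acts, we reveal a round in the following order. Shard by shard, we reveal the winner and then whether it moves. We remove all movers. We then place them one at a time.

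For a sum $Z$ of terms revealed in sequence, let $\hat Z$ be the sum of their conditional means, so that $\mathbb E\hat Z=\mathbb EZ$.

*Counting pairs.* Let $P_t=\sum_j\binom{X_j(t)}2$, and let $D_j(t)$ indicate that shard $j$ has a mover in round $t$. Define

$$
U_t=\sum_jX_j(t)D_j(t),\qquad V_t=\sum_{\text{movers }v}(1+k_v),
$$

where $k_v$ is the number of honest nodes that $v$ finds in its new shard when it is placed. Removing a mover from shard $j$ destroys $X_j(t)-1$ pairs. Placing $v$ creates $k_v$ pairs. Corruptions only destroy pairs. Hence $P_{t+1}\le P_t-U_t+V_t$.

Put $U=\sum_{t\in I}U_t/c_t$ and $V=\sum_{t\in I}V_t/c_t$. The weights $1/c_t$ are nondecreasing and at most $1/c$, and $0\le P_t\le N^2/2$. Summation by parts gives

$$
U-V\le\sum_{t\in I}\frac{P_t-P_{t+1}}{c_t}\le\frac{N^2}{2c}.
$$

*Departures destroy many pairs.* Just before the draw in shard $j$, the conditional mean of $X_jD_j$ is $\theta X_j^2/(X_j+Y_j)$. The total power is at most $N$, so the Cauchy–Schwarz inequality gives

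$$
\sum_j\frac{X_j^2}{X_j+Y_j}\ge\frac{n_t^2}{N}. \tag{3}
$$

By (2), $\hat U\ge\theta\Lambda T$.

*Arrivals create few pairs.* A mover joins any given node with probability at most $p_*$. So $1+k_v$ has conditional mean at most $c_t$. If $M$ is the number of moves in $I$, then $\hat V\le M$.

*Flow balance.* Let $A$ and $D$ count the moves into and out of shard $i$ during $I$. Then $\hat A=p_iM$. Between two arrivals of the same node there is a departure of that node, so $D\ge A-N$. Conditioning just after each draw in shard $i$ gives $\hat D=\theta G_i(I)$.

Taking expectations along this chain,

$$
\theta\,\mathbb EG_i(I)\ \ge\ p_i\,\mathbb EM-N\ \ge\ p_i\Big(\theta\Lambda T-\frac{N^2}{2c}\Big)-N .
$$

The first claim follows from (2).

For the second claim, note that the individual terms of $U$ and $V$ lie in $[0,N/c]$, and those of $A$ and $D$ lie in $[0,1]$. Let $\eta=\varepsilon/4$ and $\zeta=\eta^{-1}\ln(4/\delta)$. By Lemma 1 of Appendix A.1, with probability at least $1-\delta$ the following all hold:

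$$
\begin{aligned}
U&\ge(1-\eta)\theta\Lambda T-\zeta N/c, & M&\ge(1-\eta)V-\zeta N/c,\\
A&\ge(1-\eta)p_iM-\zeta, & \theta G_i(I)&\ge(1-\eta)D-\zeta .
\end{aligned}
$$

Combining them with $V\ge U-N^2/(2c)$ and $D\ge A-N$ gives

$$
\theta G_i(I)\ge(1-\eta)^4\theta p_i\Lambda T-\frac{p_iN}{c}\Big(2\zeta+\frac N2\Big)-2\zeta-N .
$$

Now apply (2) and $(1-\eta)^4\ge1-\varepsilon$. ∎

### 3.3 Latency

The deficit in Theorem 1 grows with $N/\theta$. We show that this is a feature of the problem. Demands are equal throughout this subsection.

**Adaptive corruption.** A protocol has *rotation rate* $\theta$ if, when all nodes are honest, the expected number of shard changes in the first $T$ rounds is at most $\theta T\min\{N,K\}$ for every $T$. Win-and-Leave$(p,\theta)$ has rotation rate $\theta$, since there are at most $\min\{N,K\}$ winners per round.

**Theorem 2.** *Let $\theta\in(0,1]$.*

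*(a) Under Win-and-Leave, a given shard gets at least $\lambda T/4$ honest blocks in a given window of $T\ge268\max\{N,K\}/(\gamma^3\theta)$ rounds, with probability at least $1-4e^{-N}$.*

*(b) Assume (A1) and $K\ge4/\beta$. For every protocol with rotation rate $\theta$ and every $T\le\beta\max\{N,K\}/(4\theta)$, there are an adversary and a shard $i$ such that $G_i(T)=0$ with probability at least $1/2$. This holds even if all positions and loads are public.*

**Proof.** For (a), take $\varepsilon=1/2$ and $\delta=4e^{-N}$ in Theorem 1, and use $\lambda\ge\gamma^2N/(2\max\{N,K\})$.

For (b), let $R_i$ be the number of distinct nodes that visit shard $i$ in the first $T$ rounds of the all-honest execution. The sum $\sum_iR_i$ is at most $N$ plus the number of shard changes. So some shard $i$ has

$$
\mathbb ER_i\le\frac NK+\frac{\theta T\min\{N,K\}}{K}\le\frac b2 .
$$

While its budget lasts, the adversary corrupts each node that appears in shard $i$ before the draw, and lets it keep running the protocol. By (A1) the execution has the all-honest distribution. By Markov's inequality the budget suffices with probability at least $1/2$. ∎

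**Static corruption.** One might hope to do much better with fast rotation, free communication and a static adversary. Define

$$
\psi^*(T)=\sup_{\text{protocols}}\ \inf_{\text{static adversaries}}\ \min_i\ \frac{\mathbb E\,G_i(T)}{T},
$$

with no limit on rotation or communication.

**Theorem 3.** *Assume (A1) and (A2).*

*(a) If $n\ge K$, then for every $T\ge1$,*

$$
\frac{\gamma}{4e}\min\Big\{1,\frac1K+\frac TN\Big\}\ \le\ \psi^*(T)\ \le\ \frac{132}{\beta^3}\min\Big\{1,\frac1K+\frac TN\Big\}.
$$

*Win-and-Leave with $\theta=1$ and independent uniform starting positions attains the lower bound.*

*(b) Fix $K$ and $\gamma$, and let $N\to\infty$. Then $\psi^*(T)\to\gamma/(\gamma+\beta K)$ if $T/N\to0$, and $\psi^*(T)\to\gamma$ if $T/N\to\infty$.*

The value $\gamma/(\gamma+\beta K)$ is what honest nodes get by spreading evenly and never moving. So for fixed $K$, no protocol gains anything asymptotically from adapting during $o(N)$ rounds. After $\omega(N)$ rounds, an isolated rule is already optimal.

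**Outline of Proof.** The adversary floods one shard and hides the flood by crediting its wins to nodes that appear to have won fairly. A static adversary must own these nodes in advance, without knowing where the protocol will send them. We give each node a private Poisson clock, and choose the apparent winners by races between the clocks. Only nodes whose clocks ring early can win a race, and they can be corrupted at the start. Appendix A.2 has the full proof.

### 3.4 Capacity Region

Theorem 1 can lose a constant factor when $np_*$ is of order one. For a weaker adversary we can determine the achievable rates exactly.

In this subsection the adversary is static and corrupts exactly $b$ nodes. In each round it knows the past and the distributions from which the honest nodes will draw their shards, but it does not see the current draws.

A *common-distribution policy* computes one distribution $q(t)$ from the complete past, including all $X_i$ and $Y_i$. Each honest node then draws its shard independently from $q(t)$. The distributed policies of [1] have this form. A target $h\in[0,1]^K$ is *achievable* by a class of policies if the class contains a policy for each horizon $T$ such that

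$$
\mathbb E\max_i\big(h_i-G_i(T)/T\big)^+\to0
$$

uniformly over adversaries. The policies may depend on $n$, $b$ and $h$.

For $y\ge0$ let

$$
f_y(q)=\mathbb E\,\frac{X}{X+y},\qquad X\sim\mathrm{Binomial}(n,q).
$$

This function increases strictly from $0$ to $n/(n+y)$ as $q$ goes from $0$ to $1$. Let $Q_y$ be its inverse. In particular, $Q_0(h)=1-(1-h)^{1/n}$.

**Theorem 4.** *Order the shards so that $h_1\ge\dots\ge h_K$. Against the adversary of this subsection, $h$ is achievable by common-distribution policies if and only if*

$$
h_1\le\gamma\qquad\text{and}\qquad Q_b(h_1)+\sum_{j\ge2}\Big(1-(1-h_j)^{1/n}\Big)\le1. \tag{4}
$$

*Every target satisfying (4) is also achievable by isolated policies.*

Condition (4) says that the target can be met against one particular adversary, which keeps all its power on the most demanding shard forever. No other attack shrinks the region further.

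For the parameters $N=10$, $K=100$, $\beta=1/2$ simulated in [1], condition (4) puts the largest common target between $0.046$ and $0.047$. The target used there is $0.05$. The theorem does not bound policies that coordinate different nodes to avoid collisions.

**Outline of Proof.** A convexity property of $Q_y(h)$ in $y$ reduces all fixed attacks to the one above. The minimax theorem then gives a Blackwell policy driven by the shard deficits. Each isolated node runs this policy on a private estimate of the deficits, formed from its own wins. The adversary cannot treat nodes with equal distributions differently, so the private estimates stay close together. Appendix A.3 has the full proof.

## 4 Win-and-Leave System View

**Number of shards.** With equal demands and $K\le\varepsilon n$, every shard has rate at least $\gamma/(1+\varepsilon)$. The allocation engine therefore supports a linear number of shards. We do not reanalyze the data availability and state commitment engines of [1], which have their own requirements on $N$ and $K$.

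**Rotation cost.** A node that changes shard must acquire the new shard's state. Win-and-Leave makes at most $\theta$ changes per honest block on average, and its long-run guarantee does not depend on $\theta$. Theorem 2 shows that the resulting factor $1/\theta$ in latency is necessary.

**Partial deployment.** Theorem 1 does not need an honest majority. Honest nodes that ignore the rule can be counted as corrupted, and the theorem then applies to those that follow it, even if there is only one.

**Corruption after the draw.** Suppose the adversary may corrupt a winner and replace its block. Each replacement uses up one corruption, so the bounds of Theorem 1 fall by at most $b$.

**What faster recovery requires.** A latency of order $N$ rounds is long. Theorems 2 and 3 identify what a faster design must change. It must limit adaptive corruption or rotate faster, and it must also give up (A1) or (A2). For example, (A2) fails if nodes register their shards publicly before the draw.

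**Open questions.** We do not know the exact optimal rate when the adversary sees positions and $np_*$ is of order one. The isolated policy in Theorem 4 establishes achievability, but our bound on its convergence time is far too large for practical use.

## A Proofs

### A.1 Concentration

The following is a standard martingale form of the Chernoff bound.

**Lemma 1.** *Let $Z$ be a finite sum of adapted terms in $[0,R]$, and let $\hat Z$ be the sum of their conditional means. For $\eta\in(0,1)$ and $x>0$, each of the inequalities*

$$
Z\ge(1-\eta)\hat Z-Rx/\eta,\qquad \hat Z\ge(1-\eta)Z-Rx/\eta
$$

*holds with probability at least $1-e^{-x}$.*

**Proof.** Scale so that $R=1$. For real $s$ and $z\in[0,1]$, convexity gives $e^{sz}\le1+(e^s-1)z$. Hence $\mathbb E\exp(sZ-(e^s-1)\hat Z)\le1$, and the exponent is at most $x$ with probability at least $1-e^{-x}$. Take $s=-\eta$ and $s=\ln(1+\eta)$. Both $1-e^{-\eta}$ and $\ln(1+\eta)$ are at least $\eta(1-\eta)$. ∎

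### A.2 Proof of Theorem 3

#### A.2.1 Upper bound

We show that for $\varepsilon\in(0,1/4]$ and every integer $m$ with $1\le m\le\min\{K,\varepsilon^2\beta^2N/T\}$,

$$
\psi^*(T)\le\frac{\gamma+2\varepsilon\beta}{\gamma+2\varepsilon\beta+(1-3\varepsilon)\beta m}+\frac1{\varepsilon b}. \tag{5}
$$

Fix a protocol, and set

$$
k=\lfloor2\varepsilon b\rfloor,\qquad \ell=\frac{NT}{\varepsilon b},\qquad F=(1-3\varepsilon)b .
$$

Then $m\ell\le\varepsilon b$, so $m\ell+F\le b-k$.

*The reference execution.* Corrupt a fixed set of $b-k$ nodes and let them send no messages. Call them *mute*. The other $n+k$ nodes are *active* and run the protocol.

Whenever a shard $j\le m$ contains $s$ active nodes, the adversary places there a *padding* of

$$
y(s)=\frac{s}{e^{s/\ell}-1}\le\ell,\qquad y(0)=\ell .
$$

Blocks won by the padding carry the name of one fixed mute node. That name therefore appears with probability $e^{-s/\ell}$. Otherwise the name is uniform among the $s$ active nodes. Call this distribution $\mu_s$.

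Let $\bar s_j$ be the expected number of active nodes in shard $j$, averaged over the first $T$ rounds. Choose $i\le m$ with $\bar s_i\le(n+k)/m$.

*The attack.* Before round 1, the adversary privately gives each active node an independent unit-rate Poisson process on $[0,\infty)$, with a pointer at $0$. It corrupts every active node whose process has a point in $[0,T/\ell]$. Call these nodes *puppets*, and ignore the corruption budget for the moment.

Puppets run the protocol and put their power where it directs. A block won by a puppet's own power carries its name. The adversary pads as before, and also places a *flood* of power $F$ in shard $i$. The mute nodes supply the padding and the flood.

When the flood wins, the adversary chooses the name by a race. The pointers of the active nodes in shard $i$ advance at unit speed until one reaches a point of its process, or until time $1/\ell$ has passed. In the first case that node is named. In the second case the fixed mute node is named. No pointer ever passes $T/\ell$, so races name only corrupted nodes, as (A2) permits.

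*The attack cannot be detected.* The *view* consists of the names on all blocks and the states and messages of all active nodes. Puppets act exactly as honest nodes do. By (A1) and (A2), the view and the pointers can therefore be generated without reference to the set of puppets.

Apply the strong Markov property race by race. Given the view so far and the explored parts of the Poisson processes, the parts beyond the pointers are independent unit-rate Poisson processes. A race among $s$ nodes thus produces a name with distribution $\mu_s$. Conditional on the flood not winning, the name also has distribution $\mu_s$. The other shards behave as in the reference execution. By induction on rounds, the view has the reference distribution.

*Counting honest blocks.* A round with $s$ active nodes in shard $i$ yields an honest block there with probability at most $s/(s+F)$. By concavity,

$$
\frac{\mathbb E\,G_i(T)}T\le\frac{\bar s_i}{\bar s_i+F}\le\frac{n+k}{n+k+mF},
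$$

which is at most the first term of (5).

The number of puppets is binomial, with mean and variance at most $NT/\ell=\varepsilon b$. By Chebyshev's inequality it exceeds $k$ with probability at most $1/(\varepsilon b)$. In that event, which is known before round 1, the adversary abandons the attack. This makes it a legal static adversary and adds at most $1/(\varepsilon b)$ to the bound. This proves (5).

For part (a), take $\varepsilon=1/4$ and $m=\min\{K,\lfloor\beta^2N/(16T)\rfloor\}$. If $m=0$, the claimed bound exceeds $1$. Otherwise $1/m\le1/K+32T/(\beta^2N)$, and (5) gives

$$
\psi^*(T)\le\frac4{\beta m}+\frac4{\beta N}\le\frac{132}{\beta^3}\Big(\frac1K+\frac TN\Big).
$$

Together with $\psi^*\le1$, this is the upper bound.

#### A.2.2 Lower bound

We may assume that exactly $b$ nodes are corrupted, since treating further nodes as corrupted but obedient only lowers $G_i$. Use the notation of Theorem 1 with $\theta=1$ and $c=(n+K-1)/K$. Let $M(t)$ count the moves in the first $t$ rounds, and let $g(t)=\mathbb E\,G_i(t)$.

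The uniform start gives $\mathbb EP_1\le n^2/(2K)$. Every configuration has at least $n^2/(2K)-n/2$ pairs. The pair count in Theorem 1 therefore yields

$$
c\,\mathbb EM(t)\ge\frac{tn^2}N-\frac n2 .
$$

Since $n\ge K$, we have $\gamma/2\le\lambda\le\gamma$. It follows that $\mathbb EM(t)/K\ge\lambda t-\lambda/(2\gamma)\ge\gamma t/2-1/2$. Counting arrivals and departures,

$$
\mathbb EX_i(t+1)=\frac nK+\frac{\mathbb EM(t)}K-g(t)\ge\frac n{2K}+\frac{\gamma t}2-g(t).
$$

No load exceeds $N$, so $g(t+1)-g(t)\ge\mathbb EX_i(t+1)/N$. Thus, for $t\ge0$,

$$
g(t+1)\ge\Big(1-\frac1N\Big)g(t)+\frac\gamma2\Big(\frac1K+\frac tN\Big).
$$

Unroll this recursion over the last $\tau=\min\{T,N\}$ rounds. The mean of $t$ over them is at least $(T-1)/2$, and $(1-1/N)^{N-1}\ge1/e$. Using $K\le N$,

$$
g(T)\ge\frac{\gamma\tau}{2e}\Big(\frac1K+\frac{T-1}{2N}\Big)\ge\frac{\gamma\tau}{4e}\Big(\frac1K+\frac TN\Big).
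$$

The cases $T\le N$ and $T>N$ give the lower bound in (a).

#### A.2.3 The limits

Suppose $T/N\to0$. Apply (5) with $m=K$ and $\varepsilon=\beta^{-1}\sqrt{KT/N}$. Then $\varepsilon\to0$ and $\varepsilon b\to\infty$, so $\limsup\psi^*\le\gamma/(\gamma+\beta K)$. Nodes that stay at independent uniform positions attain this value, because $X_i/N\to\gamma/K$ in probability when $b$ nodes are corrupted, and $Y_i\le b$.

Suppose $T/N\to\infty$. Theorem 1 gives $\liminf\psi^*\ge\gamma$. The adversary used for (1) is static and gives $\psi^*\le\gamma$. ∎

### A.3 Proof of Theorem 4

The function $f_y(q)$ is continuous in $(q,y)$ and convex in $y$. It is concave in $q$, being the Bernstein polynomial of the concave sequence $x/(x+y)$, $x=0,\dots,n$. Also $f_y'(q)>0$ for $q\in[0,1)$.

#### A.3.1 Necessity

Let the adversary keep all its power in shard 1. Let $\bar q$ be the expectation of $q(t)$, averaged over time. Jensen's inequality gives $\mathbb EG_1(T)/T\le f_b(\bar q_1)$, and $\mathbb EG_j(T)/T\le f_0(\bar q_j)$ for $j\ge2$. Pass to a limit point of $\bar q$ as $T\to\infty$. Since its coordinates sum to 1 and $f_b(1)=\gamma$, we obtain (4).

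#### A.3.2 Flooding one shard is the worst attack

**Lemma 2.** *On $[0,\gamma]$, the function $Q_b-Q_0$ is nondecreasing. For $0\le y\le b$,*

$$
Q_y\le\Big(1-\frac yb\Big)Q_0+\frac yb\,Q_b .
$$

**Proof.** If $n=1$, then $Q_y(h)=(1+y)h$ and both claims are clear. Let $n\ge2$. By continuity it suffices to consider $0<h<\gamma$, where $Q_y(h)\in(0,1)$ is strictly increasing in $y$.

Put $\phi(x)=x/(x+y)$. For binomial $X$ we have $q(1-q)f_y'(q)=\mathrm{Cov}(X,\phi(X))$. Also $x\phi(x)=x-y\phi(x)$. Hence, at $q=Q_y(h)$,

$$
q(1-q)f_y'(q)=B:=nq(1-h)-yh>0 .
$$

Define $w_y(h)=B/(1-q)$. Then

$$
Q_y'(h)=\frac{q(1-q)}B=\frac q{w_y(h)}. \tag{6}
$$

Near zero, $f_y(q)=\frac{n}{1+y}q-\frac{n(n-1)}{(1+y)(2+y)}q^2+O(q^3)$. Inverting gives

$$
\begin{aligned}
Q_y(h)&=\frac{1+y}{n}h+\frac{n-1}{n^2}\,\frac{(1+y)^2}{2+y}h^2+O(h^3),\\
w_y(h)&=h-\frac{n-1}{n}\,\frac{1+y}{2+y}h^2+O(h^3).
\end{aligned} \tag{7}
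$$

*Step 1: $w_b<w_0$ on $(0,\gamma)$.* By (7) this holds for small $h$. Differentiate $w_y=B/(1-q)$ using (6), and substitute $nq+y=(nq-(1-q)w_y)/h$. The result is

$$
w_y'=\frac{w_y}h-\frac q{1-q}\left(\frac nh-1-\frac{n(1-h)}{w_y}\right).
$$

Suppose there is a first $h\in(0,\gamma)$ with $w_b=w_0$. At that point the expression in parentheses is the same for $y=0$ and $y=b$. Evaluating it at $y=0$ gives $n/h-1/Q_0$, which is positive because $h=1-(1-Q_0)^n<nQ_0$. Since $Q_b>Q_0$, we get $w_b'<w_0'$. This is impossible at the first zero of $w_b-w_0$, which is negative before it.

By (6), Step 1 gives $Q_b'>Q_0'$. This is the first claim.

*Step 2: the inequality.* Fix $0<y<b$, put $s=y/b$, and let $d=(1-s)Q_0+sQ_b-Q_y$. The function $(1+y)^2/(2+y)$ is strictly convex, so (7) shows that $d>0$ for small $h>0$.

Suppose $d$ has a first zero $h\in(0,\gamma)$. Then the points $(Q_0,0)$, $(Q_y,y)$ and $(Q_b,b)$ lie on a line. Along that line $B$ is an affine function of $q$, say $B=\kappa_0(1-q)+\kappa_1q$. It is positive on $[Q_0,Q_b]$ because it is positive at both ends.

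At the two ends, $w=\kappa_0+\kappa_1q/(1-q)$. Step 1 therefore forces $\kappa_1<0$, and then $B>0$ forces $\kappa_0>0$. The function $J(q)=q(1-q)/B$ satisfies

$$
J''=-2\kappa_0\kappa_1/B^3>0 .
$$

By (6) and strict convexity, $d'(h)=(1-s)J(Q_0)+sJ(Q_b)-J(Q_y)>0$. This is impossible at the first zero of $d$, which is positive before it. ∎

#### A.3.3 A Lipschitz Blackwell policy

Let $h$ satisfy (4), and let $\mathcal Y=\{y\in\mathbb R_+^K:\sum_iy_i\le b\}$. By Lemma 2, every $y\in\mathcal Y$ satisfies

$$
\sum_iQ_{y_i}(h_i)\le\sum_iQ_0(h_i)+Q_b(h_1)-Q_0(h_1)\le1 .
$$

So for every $y$ there is a distribution $q$ with $f_{y_i}(q_i)\ge h_i$ for all $i$.

The minimax theorem [14] allows max and min to be exchanged for a continuous concave–convex function on a product of compact convex sets. Hence for each $u\in[0,1]^K$ there is a distribution $q^u$ with

$$
\sum_iu_i\big(h_i-f_{y_i}(q^u_i)\big)\le0\qquad\text{for all }y\in\mathcal Y .
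$$

Fix $\varepsilon>0$ and a finite $\varepsilon/2$-net $\mathcal U$ of $[0,1]^K$ in the $\ell_1$ norm. For $z\in(-\infty,1]^K$ define

$$
\pi(z)=\frac{\sum_{u\in\mathcal U}\omega_u(z)\,q^u}{\sum_{u\in\mathcal U}\omega_u(z)},\qquad \omega_u(z)=\big(\varepsilon-\|z^+-u\|_1\big)^+ .
$$

The denominator is at least $\varepsilon/2$, so $\pi$ is Lipschitz in $\ell_1$ with some constant $L$. Only net points within $\varepsilon$ of $z^+$ have positive weight, and $|h_i-f_{y_i}|\le1$. Concavity in $q$ then gives

$$
\sum_iz_i^+\big(h_i-f_{y_i}(\pi_i(z))\big)\le\varepsilon\qquad\text{for all }y\in\mathcal Y. \tag{8}
$$

#### A.3.4 Running the policy in isolation

Let $W^v(t)\in\{0,1\}^K$ indicate the shard, if any, in which honest node $v$ wins round $t$. Node $v$ starts with $z^v(1)=0$. In round $t$ it draws its shard from $\pi(z^v(t))$, and afterwards it sets

$$
z^v(t+1)=z^v(t)+\frac{h-nW^v(t)}T .
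$$

This policy is isolated, and every coordinate of $z^v$ stays at most 1. Let $\bar z$ be the average of the $n$ vectors $z^v$. Then $\bar z_i(T+1)=h_i-G_i(T)/T$. Put $\Delta(t)=\sum_v\|z^v(t)-\bar z(t)\|_1$.

Condition on the past and on the adversary's choice $y$ in round $t$. Let $\Phi^v$ be the conditional mean of $nW^v(t)$. The coordinate $\Phi^v_i$ is a function of the $n$ probabilities with which the honest nodes choose shard $i$. It is affine in each of them and takes values in $[0,n]$, so it is $n$-Lipschitz in each. When all these probabilities equal $q$, it equals $f_{y_i}(q)$ by symmetry. Therefore

$$
\sum_i\big|\Phi_i^v-f_{y_i}(\pi_i(\bar z))\big|\le nL\,\Delta(t). \tag{9}
$$

By (9), the conditional mean of each increment of $z^v-\bar z$ has $\ell_1$ norm at most $2nL\Delta(t)/T$. Each coordinate of the increment lies in $[-n/T,n/T]$. So the martingale part of $z^v-\bar z$ has expected $\ell_1$ norm at most $Kn/\sqrt T$ at every time. Summing over $v$,

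$$
\mathbb E\Delta(t)\le\frac{Kn^2}{\sqrt T}+\frac{2n^2L}T\sum_{s<t}\mathbb E\Delta(s).
$$

The discrete Gronwall inequality gives $\mathbb E\Delta(t)\le Kn^2e^{2n^2L}/\sqrt T$ for all $t\le T$.

Finally, $\|(a+x)^+\|_2^2\le\|a^+\|_2^2+2a^+\!\cdot x+\|x\|_2^2$ for all vectors $a$ and $x$. Each coordinate of $\bar z$ changes by at most $1/T$ per round, and $\bar z^+\in[0,1]^K$. Thus (8) and (9) give

$$
\mathbb E\|\bar z(t+1)^+\|_2^2-\mathbb E\|\bar z(t)^+\|_2^2\le\frac2T\big(\varepsilon+nL\,\mathbb E\Delta(t)\big)+\frac K{T^2}.
$$

Summing over $t\le T$,

$$
\mathbb E\sum_i\Big(\big(h_i-G_i(T)/T\big)^+\Big)^2\le2\varepsilon+O(T^{-1/2}),
$$

where the implied constant does not depend on the adversary. Letting $\varepsilon$ tend to zero slowly enough with $T$ shows that isolated policies achieve $h$.

A common-distribution policy can compute $\bar z(t)$ and use $q(t)=\pi(\bar z(t))$. The left side of (9) is then zero, and the last two estimates hold without the term in $\Delta$. So common-distribution policies achieve $h$ as well. ∎
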